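\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hG}{\widehat{\Gamma}_S}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\hL}{\widehat{L}_S}
\newcommand{\hR}{\widehat{R}}
\newcommand{\PN}{P^{\otimes N}}

\title{Label-Free Downstream Risk Certificates for Contrastive Learning}
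\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive models are trained without labels and judged on labeled tasks. PAC-Bayesian methods certify the contrastive loss, but the known routes from this loss to classification risk require labels or structural assumptions on the data. This paper shows that minimizing the PAC-Bayes objective of SimCLR yields a downstream certificate by itself. For encoders made of parallel branches, we identify a statistic of the unlabeled training batches that bounds how far a nearest-neighbor probe, given one batch of labels, can fall behind a constant multiple of the fully supervised error. The bound holds for every data distribution, augmentation, branch architecture and task. Its sampling term has order $\sqrt{K/(\tau n)}$, where $n$ is the number of unlabeled pairs, $\tau$ is the temperature and $K$ is the complexity of the supervised competitor. We also prove a converse. When the branches are classifiers and the alignment term receives a logarithmic weight, a large certificate implies that \emph{every} learner with half as many labels fails on some task that a head on the encoder can solve. The logarithm is necessary for nearest-neighbor probes.
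\end{abstract}

\section{Introduction}

Large models are now usually pretrained on unlabeled data and then adapted to tasks for which labels are scarce. Contrastive learning is a standard way to do the pretraining. In SimCLR \cite{simclr}, an encoder receives two augmented views of each image and learns to place them closer to each other than to the views of the other images in the batch. The encoder is then frozen and judged by the accuracy of a simple probe, such as a linear or nearest-neighbor classifier \cite{wu}.

The generalization of the contrastive loss is by now fairly well understood. Arora et al.\ \cite{arora} bound it by Rademacher complexity and Nozawa et al.\ \cite{nozawa} by PAC-Bayesian arguments. Recent analyses connect it to retrieval \cite{li,whiteley}. Van Elst and Ghoshdastidar \cite{veg}, whose work is our starting point, obtain numerical certificates for the SimCLR loss that account for the dependence created by in-batch negatives.

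It is much less clear what such a certificate says about classification. The bounds of \cite{arora,bao} assume that positive pairs are independent given their class. Following \cite{chaos}, the downstream bound of \cite{veg} removes this assumption at the price of an intra-class deviation term, which cannot be evaluated without labels. Its reported values on CIFAR-10 lie between $3.27$ and $4.96$, whereas the zero classifier has cross-entropy $\log 10\approx 2.30$. The augmentation graph framework \cite{haochen,johnson,oberman} gives guarantees in terms of the connectivity of a graph on the views. As noted in \cite{veg}, its assumptions do not lead to certificates that can be checked on data.

There is a reason for this difficulty. Saunshi et al.\ \cite{saunshi} show that when augmentations of different images do not overlap, an encoder can have optimal loss and be useless downstream. A guarantee for this regime must therefore involve the function class. HaoChen and Ma \cite{hm} and Parulekar et al.\ \cite{parulekar} give such guarantees, assuming that the data consist of clusters which the class cannot split without also splitting positive pairs. Table~\ref{tab} summarizes these results.

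\begin{table}[t]
\centering
\small
\begin{tabular}{l|cccc}
\toprule
 & No structural & Remainder computed & Converse for & Linear\\
 & assumption on data & from unlabeled sample & all learners & probe\\
\midrule
Arora et al.\ \cite{arora}, Bao et al.\ \cite{bao} & $\times$ & \checkmark & $\times$ & \checkmark\\
HaoChen et al.\ \cite{haochen,hm} & $\times$ & $\times$ & $\times$ & \checkmark\\
Parulekar et al.\ \cite{parulekar} & $\times$ & $\times$ & $\times$ & $\times$\\
Van Elst and Ghoshdastidar \cite{veg} & \checkmark & $\times$ & $\times$ & \checkmark\\
Theorems \ref{thm:cert} and \ref{thm:conv} & \checkmark & \checkmark & \checkmark & $\times$\\
\bottomrule
\end{tabular}
\caption{Downstream guarantees for contrastive learning. The first row takes the class proportions as known. The last row concerns minimizers of the training objective, and its converse uses the weighted loss.}
\label{tab}
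\end{table}

\subsection*{Motivation and contributions}

We ask whether pretraining can certify, from unlabeled data alone, that its encoder will be useful on a task that has not yet been named. No encoder helps with random labels, so the certificate has to be relative to a benchmark. We use supervised learning with \emph{all} $n$ pretraining images labeled. The value of the loss does not suffice for such a comparison, but the fact that the loss has been \emph{minimized} does.

Our first result (Theorem~\ref{thm:cert}) is the certificate. Suppose that the encoder is a concatenation of sufficiently many classifiers and that the posterior minimizes the PAC-Bayes objective of SimCLR with batch size $m$. Reveal the labels of $m-1$ random pretraining images. Up to a factor that can be taken close to one, a nearest-neighbor probe then has test error at most
\[
7\times(\text{supervised training error at complexity }K)\;+\;2\,\hG\;+\;O\Big(\sqrt{K/(\tau n)}\Big).
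\]
The statistic $\hG$ is the rate at which the training loss decreases with the inverse temperature, plus the average softmax probability of the positive sample. It uses no labels. The bound needs no overlap, clusters or class balance, and it contains neither the KL divergence of the encoder nor any factor exponential in $1/\tau$. The same holds, with larger constants, for branches with arbitrary unit-norm outputs.

Our second result (Theorem~\ref{thm:conv}) shows that, with a logarithmic weight on the alignment term, the certificate is large only when learning from few labels is impossible. The lower bound applies to every learner, including those that know the data distribution and fine-tune a whole network. Consequently (Corollary~\ref{cor:opt}), whenever some learner with $k$ labels competes with all functions of a few members of a class, a frozen contrastive encoder with $2k$ labels competes with the class, losing a factor $O(\log k)$. We show that neither this factor nor the weight can be dropped.

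Several ingredients come from earlier work. Parulekar et al.\ \cite{parulekar} already analyze concatenated classifiers by exchanging one coordinate. That a loss minimizer is calibrated against every function that can be added to it is the idea behind \cite{blasiok}. Balcan and Blum \cite{bb} use unlabeled data to shrink a hypothesis class, and Dughmi and Pour \cite{dp} study error rates that unlabeled data can certify. The learners in these two works are not probes on a fixed representation. Our hard tasks combine locality-sensitive hashing \cite{im,charikar} with partitions at a point-dependent scale \cite{klmn}, in the spirit of rounding spreading metrics \cite{enrs}.

Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:main} states and proves the main results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:disc} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

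We first describe the contrastive pipeline and then its PAC-Bayesian training. All spaces are standard Borel, all maps are jointly measurable, and $[m]=\{1,\dots,m\}$.

\subsection{SimCLR framework}

\paragraph{Data and tasks} A positive pair $(x,x^+)\in\cX^2$ consists of two views of one image. Its law $\cS$ is arbitrary, except that it is invariant under exchanging the views. A \emph{task} is a law $\cD$ of $(x,x^+,y)$, with $(x,x^+)\sim\cS$ and $y\in[C]$, that has the same invariance. The sample consists of $n$ independent draws from $\cD$. Pretraining sees only the set $S$ of $n$ pairs.

Fix $2\le m\le n$ and put $n'=n-m+1$. A \emph{random batch} $B=(x_i,x_i^+)_{i=1}^m$ consists of $m$ distinct pairs of $S$, chosen uniformly and in random order, with the two views of each pair also in random order. We write $\E_B$ for the average over $B$ and $y_1,\dots,y_m$ for the hidden labels of the batch.

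\paragraph{Representation function} A \emph{branch} is a map $\phi_v:\cX\to\mathbb{S}^{d-1}$ with parameter $v$, for example a neural network with normalized output. We assume $d\ge C$. The encoder concatenates $N$ branches:
\[
f_w=N^{-1/2}(\phi_{v_1},\dots,\phi_{v_N}),\qquad w=(v_1,\dots,v_N).
\]
The branches are \emph{hard} if each is a classifier with one-hot output, $\phi_v(x)=e_{h_v(x)}$. Set $\kappa=1$ for hard branches and $\kappa=2$ otherwise.

For unit vectors let $D(\omega,\omega')=1-\omega^\top\omega'=\frac12\|\omega-\omega'\|^2$, and write $D_g(x,x')=D(g(x),g(x'))$. Then $D_{f_w}=\frac1N\sum_i D_{\phi_{v_i}}$ takes values in $[0,\kappa]$. For vectors that are branch outputs or basis vectors,
\begin{equation}\label{eq:chain}
D(\omega_0,\omega_s)\le s^{\kappa-1}\sum_{i=1}^s D(\omega_{i-1},\omega_i).
\end{equation}
This is the triangle inequality if $\kappa=1$ and follows from Cauchy--Schwarz if $\kappa=2$. The factor equals $\kappa$ for $s=2$ and is at most $\kappa^2$ for $s\le4$.

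\paragraph{Contrastive loss} Given a batch and a map $g$, collect the distances from the anchor $x_1$ in the vector
\[
u(g)=\big(D_g(x_1,x_1^+),\,D_g(x_1,x_2),\dots,D_g(x_1,x_m)\big)\in[0,\kappa]^m .
\]
At temperature $\tau>0$ we consider two losses:
\[
\ell(u)=\frac{u_1}{\tau}+\log\sum_{j=1}^m e^{-u_j/\tau}\quad\text{(SimCLR)},\qquad
\ell(u)=\frac{Au_1}{\tau}+\log\sum_{j=2}^m e^{-u_j/\tau}\quad\text{(weighted)}.
\]
The first is the loss studied in \cite{veg}. The second removes the positive from the denominator \cite{dcl} and gives alignment a weight $A>0$ \cite{wi,cll}. The empirical loss is $\hL(f)=\E_B\,\ell(u(f))$. Averaging over all batches corresponds to reshuffling the data during training.

To treat both losses together, put $A=1$ and $p(u)=e^{-\ell(u)}$ for the SimCLR loss, so that $p(u)$ is the softmax probability of the positive. Put $p(u)=0$ for the weighted loss. Define
\[
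q_j(u)=\frac{e^{-u_j/\tau}}{\sum_{i=2}^m e^{-u_i/\tau}}\quad(2\le j\le m),\qquad
\gamma(u,t)=\sum_{j=2}^m q_j(u)\,t_j-At_1 .
\]
For both losses, differentiation gives
\begin{equation}\label{eq:grad}
-\tau\,\nabla\ell(u)^\top t=(1-p(u))\,\gamma(u,t),\qquad
0\le t^\top\nabla^2\ell(u)\,t\le \|t\|_\infty^2/\tau^2 .
\end{equation}
The second statement holds because $\tau^2t^\top\nabla^2\ell(u)t$ is a variance of the entries of $t$ under softmax weights.

\paragraph{Downstream evaluation} The probe receives a test view $x_1$ and labeled views $(x_j,y_j)_{j=2}^m$, and proceeds as follows.
\begin{enumerate}
\item Each $i\in[m]$ independently picks a \emph{parent} $J_i\ne i$, with $\PP(J_i=j)\propto\exp(f(x_i)^\top f(x_j)/\tau)$.
\item The \emph{siblings} of $1$ are the indices $i\neq1$ with $J_i=J_1$. The probe outputs the label of a uniformly random sibling. If there is none, it outputs the label of the parent $J_1$.
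\end{enumerate}
This is a soft nearest-neighbor rule. The passage through siblings prevents one atypical example, lying close to many others, from deciding most predictions.

The labeled views are obtained by choosing $m-1$ distinct pretraining pairs at random, taking a random view of each, and revealing their labels. The \emph{downstream risk} $R(f)$ is the probability of error on a fresh $(x,y)$ from $\cD$. It is conditional on the sample and averages over the choice of labeled views and the randomness of the probe.

The benchmark is the supervised training loss of a single branch on all $n$ labels,
\[
\hE(v)=\E_B\,D\big(\phi_v(x_1),e_{y_1}\big).
\]
For hard branches this is the training error of $h_v$. In general it is the cosine loss.

\subsection{PAC-Bayes learning}

\paragraph{Notation} Let $P$ be any data-free prior on the branch parameter, so that $\PN$ is a prior on encoders. We use $Q$ for a posterior on encoders and $T$ for a posterior on a single branch. Both may depend on the sample, and both have finite KL divergence from their priors. Quantities such as $\hL(Q)$, $R(Q)$ and $\hE(T)$ denote posterior averages. The training objective is
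\[
J(Q)=\tau\hL(Q)+\frac{\KL(Q\|\PN)}{\lambda},\qquad\lambda>0 .
\]
Let $Q^{i\leftarrow T}$ be the law obtained by drawing $w\sim Q$ and replacing $v_i$ with an independent draw from $T$. The \emph{swap gain} is
\[
\xi(Q,T)=\sum_{i=1}^N\big[J(Q)-J(Q^{i\leftarrow T})\big].
\]
If $Q$ minimizes $J$, then $\xi(Q,T)\le0$ for every $T$. The same is true whenever $J$ cannot be lowered by retraining a single branch.

\paragraph{Standard inequalities} We use the change of measure inequality $\E_Q Z\le\KL(Q\|\PN)+\log\E_{\PN}e^{Z}$ for bounded $Z$. We also use Han's inequality for relative entropy \cite[Chapter~4]{blm}: if $Q_{-i}$ is the marginal of $Q$ without $v_i$, then
\begin{equation}\label{eq:han}
\sum_{i=1}^N\Big[\KL(Q\|\PN)-\KL\big(Q_{-i}\|P^{\otimes(N-1)}\big)\Big]\ge\KL(Q\|\PN).
\end{equation}
Indeed, the $i$-th term is the expected divergence from $P$ of the law of $v_i$ given the other branches. By convexity it can only decrease if we condition on $v_1,\dots,v_{i-1}$ alone, and the resulting terms sum to $\KL(Q\|\PN)$.

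\section{Label-Free Risk Certificates}\label{sec:main}

This section contains (1) a downstream certificate computed from unlabeled data, (2) a lower bound for all learners in terms of the same quantity, and (3) the optimality statement that follows from the two.

\subsection{Certificate for the Downstream Risk}

\begin{definition}[label-free certificate]
For an encoder $f$, with $u=u(f)$,
\[
\hG(f)=\E_B\big[(1-p(u))\,\gamma(u,u)+\kappa\,p(u)\big].
\]
\end{definition}

By \eqref{eq:grad}, the first term is minus the derivative of $\hL(f)$ with respect to $1/\tau$. Both terms are functions of the logits already computed during training.

\begin{theorem}[Downstream certificate]\label{thm:cert}
Fix $\lambda>0$, $\delta\in(0,1)$ and any task. With probability at least $1-\delta$ over the sample, for all $Q$ and $T$,
\[
R(Q)\le\Big(\kappa^2+\frac{\lambda}{2n'}\Big)
\left[(3+4\kappa A)\,\hE(T)+2\hG(Q)+2\xi(Q,T)+\frac{\kappa^2}{\tau N}
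+\frac{2N\,\KL(T\|P)+2\log\frac1\delta}{\lambda}\right].
\]
In particular, if $Q$ minimizes $J$, one may delete $\xi(Q,T)$ and take the infimum over $T$.
\end{theorem}

\begin{remark}
For the SimCLR loss with hard branches, $3+4\kappa A=7$. To compete with all $T$ satisfying $\KL(T\|P)\le K$, take $\lambda$ proportional to $n'$ and $N=\lceil\sqrt{n'/(\tau K)}\rceil$. The last two terms are then of order $\sqrt{K/(\tau n')}+(K+\log\frac1\delta)/n'$. The effective sample size is $n-m+1$, despite the in-batch negatives.
\end{remark}

\begin{remark}
For the SimCLR loss, convexity gives $-\nabla\ell(u)^\top u\le\ell(0)-\ell(u)$, and hence
\[
\hG(f)\le\E_B\big[\tau(\log m-\ell)+\kappa e^{-\ell}\big].
\]
The right-hand side \emph{decreases} with the loss. If a fully trained encoder still confuses views of different images, then no simple augmentation-invariant feature separates those images, so they tend to share the label of every simple task. An encoder that solves instance discrimination perfectly has $p=1$ and receives no guarantee, in agreement with \cite{saunshi}.
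\end{remark}

\begin{remark}
If $Q$ minimizes $J$ only among diagonal Gaussians, the family used in \cite{veg}, then $\xi(Q,T)\le0$ for every diagonal Gaussian $T$, because $Q^{i\leftarrow T}$ stays in the family.
\end{remark}

We prove Theorem~\ref{thm:cert} in three steps. The first two are deterministic. The first shows that the neighbors selected by a trained encoder are good neighbors for \emph{every} branch, including branches that the encoder does not contain.

\begin{lemma}[swapping a branch]\label{lem:swap}
Let $w\sim Q$, $v\sim T$ and $B$ be independent, and put $u=u(f_w)$ and $t=u(\phi_v)$. Then
\[
\E\,\gamma(u,t)\le\hG(Q)+\xi(Q,T)+\frac{\kappa^2}{2\tau N}+\frac{N\,\KL(T\|P)-\KL(Q\|\PN)}{\lambda}.
\]
\end{lemma}

\begin{proof}
Replacing $v_i$ by $v$ changes $u$ into $u^{(i)}=u+(t-u(\phi_{v_i}))/N$. These increments have sup norm at most $\kappa/N$, and their sum over $i$ is $t-u$. Taylor's formula and \eqref{eq:grad} give
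\[
\tau\sum_{i=1}^N\big[\ell(u^{(i)})-\ell(u)\big]\le(1-p(u))\big[\gamma(u,u)-\gamma(u,t)\big]+\frac{\kappa^2}{2\tau N}.
\]
Next, $\KL(Q^{i\leftarrow T}\|\PN)=\KL(Q_{-i}\|P^{\otimes(N-1)})+\KL(T\|P)$, so \eqref{eq:han} yields
\[
\sum_{i=1}^N\big[\KL(Q^{i\leftarrow T}\|\PN)-\KL(Q\|\PN)\big]\le N\,\KL(T\|P)-\KL(Q\|\PN).
\]
Take expectations in the first display and add the second, divided by $\lambda$. The left-hand side becomes $-\xi(Q,T)$, and therefore
\[
\E\big[(1-p(u))\gamma(u,t)\big]\le\E\big[(1-p(u))\gamma(u,u)\big]+\xi(Q,T)+\frac{\kappa^2}{2\tau N}+\frac{N\,\KL(T\|P)-\KL(Q\|\PN)}{\lambda}.
\]
Since $\gamma(u,t)\le\kappa$, we also have $\E[p(u)\gamma(u,t)]\le\kappa\,\E\,p(u)$. Adding the two inequalities proves the lemma.
\end{proof}

The second step converts this into a bound on the probe. Let $\hR(f)$ be its probability of error when both the test view $x_1$ and the labeled views come from a random batch.

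\begin{lemma}[error of the probe on the sample]\label{lem:probe}
For every labeling of $S$, every encoder $f$ and every branch $v$,
\[
\hR(f)\le\kappa^2\Big[(3+4\kappa A)\,\hE(v)+2\,\E_B\,\gamma\big(u(f),u(\phi_v)\big)\Big].
\]
\end{lemma}

\begin{proof}
Draw the batch and the parents $J_1,\dots,J_m$. For each $i$, let $I_i$ be a uniformly random sibling of $i$, or $J_i$ if $i$ has no sibling. The law of the batch is invariant under permutations, so $\hR(f)=\frac1m\E\sum_i\I\{y_i\ne y_{I_i}\}$.

Put $\varepsilon_i=D(\phi_v(x_i),e_{y_i})$ and $b_i=D_{\phi_v}(x_i,x_{J_i})$. Apply \eqref{eq:chain} to the chain
\[
e_{y_i},\quad\phi_v(x_i),\quad\phi_v(x_{J_i}),\quad\phi_v(x_{I_i}),\quad e_{y_{I_i}} .
\]
Its third link equals $b_{I_i}$ if $I_i$ is a sibling of $i$, and zero otherwise. Hence
\[
\I\{y_i\ne y_{I_i}\}\le\kappa^2\big[\varepsilon_i+b_i+b_{I_i}\I\{i\text{ has a sibling}\}+\varepsilon_{I_i}\big].
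\]
Condition on the batch and the parents, and fix $j$. If $j$ has $s\ge1$ siblings, each of them selects $j$ with probability $1/s$. So $j$ is selected as a sibling at most once in expectation. It is selected as a parent only if it has exactly one child, and hence at most once. Summing over $i$ and using permutation invariance again,
\[
\hR(f)\le\kappa^2\big[3\,\E\varepsilon_1+2\,\E b_1\big].
\]
Here $\E\varepsilon_1=\hE(v)$. With $u=u(f)$ and $t=u(\phi_v)$, the parent $J_1$ has law $q(u)$, so $\E b_1=\E_B\gamma(u,t)+A\,\E_B t_1$. Finally, \eqref{eq:chain} applied to $\phi_v(x_1),e_{y_1},\phi_v(x_1^+)$ gives $\E_Bt_1\le2\kappa\,\hE(v)$.
\end{proof}

The last step passes to a fresh test point. The labeled views stay inside the pretraining set, so only the anchor has to generalize. We can therefore condition on the labeled views and use Catoni's argument \cite{catoni} for independent variables.

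\begin{lemma}[generalization of the probe]\label{lem:gen}
Fix $c>0$. With probability at least $1-\delta$, for all $Q$,
\[
R(Q)\le(1+c)\left[\hR(Q)+\frac{\KL(Q\|\PN)+\log\frac1\delta}{cn'}\right].
\]
\end{lemma}

\begin{proof}
Fix $w$. Let $\iota$ specify the indices of the $m-1$ labeled pairs and the view used from each, and let $R_\iota$ be the risk of the corresponding probe. For each of the other $n'$ examples, let $X_l\in[0,1]$ be the probability that this probe errs on a random view of example $l$. Given the examples in $\iota$, the $X_l$ are independent with mean $R_\iota$. Since $e^{-cX}\le1-(1-e^{-c})X$ on $[0,1]$,
\[
\E\exp\Big((1-e^{-c})\,n'R_\iota-c\sum_lX_l\Big)\le1 .
\]
The averages over $\iota$ of $R_\iota$ and of $\frac1{n'}\sum_lX_l$ are $R(f_w)$ and $\hR(f_w)$. By Jensen's inequality, the variable $Z(w)=n'[(1-e^{-c})R(f_w)-c\hR(f_w)]$ thus satisfies $\E e^{Z(w)}\le1$. By Fubini's theorem and Markov's inequality, $\E_{\PN}e^{Z}\le1/\delta$ with probability at least $1-\delta$. On this event, a change of measure gives $\E_QZ\le\KL(Q\|\PN)+\log\frac1\delta$ for all $Q$. Rearrange and use $c/(1-e^{-c})\le1+c$.
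\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Average Lemma~\ref{lem:probe} over $w\sim Q$ and $v\sim T$, and insert Lemma~\ref{lem:swap}:
\[
\hR(Q)+\frac{2\kappa^2}{\lambda}\KL(Q\|\PN)\le\kappa^2\left[(3+4\kappa A)\hE(T)+2\hG(Q)+2\xi(Q,T)+\frac{\kappa^2}{\tau N}+\frac{2N\,\KL(T\|P)}{\lambda}\right].
\]
Now apply Lemma~\ref{lem:gen} with $c=\lambda/(2\kappa^2n')$. Its bracket is the left-hand side above plus $\frac{2\kappa^2}{\lambda}\log\frac1\delta$, and $(1+c)\kappa^2=\kappa^2+\lambda/(2n')$.
\end{proof}

\subsection{Lower Bound for All Learners}

A large value of $\hG$ could in principle be the fault of the loss, the probe or the analysis. We show that, for the weighted loss, it reflects the difficulty of the problem.

\begin{definition}[minimax excess risk]
Let $\cS'$ be a symmetric law of pairs, $\cF$ a class of binary classifiers, $k\ge1$ and $a>0$. Define
\[
\Psi_{k,a}(\cS',\cF)=\inf_{\mathcal{B}}\ \sup_{\cD}\ \Big\{\err_\cD(\mathcal{B})-a\inf_{h\in\cF}\err_\cD(h)\Big\}.
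\]
The supremum is over binary tasks with pair law $\cS'$, and $\err_\cD(h)=\PP(h(x)\ne y)$. The infimum is over all randomized learners that receive $k$ independent labeled draws from $\cD$, and $\err_\cD(\mathcal{B})$ is the expected test error.
\end{definition}

The learner may depend on $\cS'$ and $\cF$, so it has unlimited unlabeled data and computation. Let $\cF_f$ be the class of binary functions of $f(x)$. Let $\widehat{\cS}$ be the law of a random pair of $S$ with its views in random order.

\begin{theorem}[Converse]\label{thm:conv}
Consider the weighted loss with $m=2k+1$, and let $A_*=a(4\log(2k)+6)$. For every dataset $S$ and every encoder $f$ with hard branches, if $A\ge A_*$ then
\[
\hG(f)\le8\,\Psi_{k,a}(\widehat{\cS},\cF_f)+\tau\log m+\frac mn .
\]
For arbitrary branches and any $A>0$,
\[
\hG(f)\le8\pi\,\Psi_{k,a}(\widehat{\cS},\cF_f)+\frac{\pi^2A_*^2}{8A}+\tau\log m+\frac{2m}n .
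\]
\end{theorem}

The proof goes through a zero-temperature version of the certificate. For a symmetric law $\cS'$ with marginal $\mu$, let
\[
G_{\cS'}(f)=\E\min_{2\le j\le m}D_f(x_1,x_j)-A\,\E\,D_f(x,x^+),
\]
where $x_1,\dots,x_m$ are independent draws from $\mu$ and $(x,x^+)\sim\cS'$.

\begin{lemma}[removing the temperature]\label{lem:zero}
For the weighted loss, with $u=u(f)$,
\[
\hG(f)-\tau\log m\ \le\ \E_B\Big[\min_{j\ge2}u_j-Au_1\Big]\ \le\ G_{\widehat{\cS}}(f)+\frac{\kappa m}{n}.
\]
\end{lemma}

\begin{proof}
If $H(q)\le\log m$ is the entropy of $q(u)$, then
\[
\sum_{j\ge2}q_ju_j=-\tau\log\sum_{j\ge2}e^{-u_j/\tau}+\tau H(q)\le\min_{j\ge2}u_j+\tau\log m .
\]
This proves the first inequality.

For the second, the alignment terms agree, so we only compare the two minima. Fix the anchor $x_1$ and a level $t\in[0,\kappa]$. For each of the other $n-1$ pairs, consider the fraction of its two views at distance more than $t$ from $x_1$, and let $\alpha$ be the mean of these fractions. In a random batch, the probability that the minimum exceeds $t$ is the normalized elementary symmetric polynomial of degree $m-1$ in the fractions. By Maclaurin's inequality it is at most $\alpha^{m-1}$. For independent draws the probability is at least $((1-\frac1n)\alpha)^{m-1}\ge\alpha^{m-1}-\frac mn$. Integrate over $t$.
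\end{proof}

The next lemma builds a random partition that rarely separates positive pairs but often isolates a test point from the labeled points. Each point is hashed at its own scale and takes part with probability equal to that scale. This avoids any loss from summing over scales.

\begin{lemma}[random partition]\label{lem:part}
Let $g$ be a random map from $\cX$ to a finite set and let $\varrho(x,x')=\PP(g(x)\ne g(x'))$. For every distribution $\mu$ on $\cX$ and every $k\ge1$, there is a random map $c$ from $\cX$ to finite strings such that:
\begin{enumerate}
\item[(i)] $\PP(c(x)\ne c(x'))\le(2\log(2k)+3)\,\varrho(x,x')$ for all $x,x'$;
\item[(ii)] if $x,x_1,\dots,x_{2k}$ are independent draws from $\mu$, independent of $c$, then
\[
\PP\big(c(x)\notin\{c(x_1),\dots,c(x_k)\}\big)\ge\tfrac14\,\E\min_{j\le2k}\varrho(x,x_j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Lambda=\log(2k)$. Independently draw landmarks $z_1,\dots,z_k\sim\mu$, copies $g_1,g_2,\dots$ of $g$, and variables $\theta,U$ uniform on $(0,1)$. Let $r(x)=\min_j\varrho(x,z_j)\in[0,1]$. Since $\varrho$ is a pseudometric, $|r(x)-r(x')|\le\varrho(x,x')$.

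Call $x$ \emph{active} if $r(x)\ge\theta$. Inactive points receive the empty string. For active $x$, set
\[
\tilde r(x)=\exp\big(U+\lfloor\log r(x)-U\rfloor\big),\qquad s(x)=\lceil\Lambda/\tilde r(x)\rceil,\qquad c(x)=\big(g_1(x),\dots,g_{s(x)}(x)\big).
\]
Given the landmarks, $\log(r(x)/\tilde r(x))$ is uniform on $[0,1)$. Hence $\tilde r(x)\le r(x)$ and $\E_U[1/\tilde r(x)]=(e-1)/r(x)$.

(i) Condition on the landmarks. Write $\varrho=\varrho(x,x')$, and assume $r=r(x)\ge r'=r(x')$. Exactly one point is active with probability $r-r'\le\varrho$. Both are active with probability $r'$, and we may assume $r'>0$. In that case the strings can differ for two reasons only. The first is that $\tilde r(x)\ne\tilde r(x')$, which has probability at most $\log(r/r')\le\varrho/r'$. The second is that one of $g_1,\dots,g_{s(x')}$ separates the points, which has probability at most $\varrho\,\E_U s(x')\le\varrho\,(2\Lambda/r'+1)$. In total,
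\[
\PP(c(x)\ne c(x'))\le\varrho+\varrho+\varrho(2\Lambda+r')\le(2\Lambda+3)\varrho .
\]

(ii) Let $r=r(x)$ and $r^*=\min_{j\le k}\varrho(x,x_j)$. Condition on everything except the maps $g_i$, and suppose that $\theta\le r\le r^*$. The equality $c(x_j)=c(x)$ requires $g_i(x_j)=g_i(x)$ for all $i\le s(x)$. This has probability at most $(1-r)^{s(x)}\le e^{-\Lambda}=1/(2k)$. By a union bound, $x$ is isolated with conditional probability at least $\frac12$. Integrating over $\theta$, the probability in (ii) is at least $\frac12\E[r\,\I\{r\le r^*\}]$. The variables $r$ and $r^*$ are exchangeable, so this is at least $\frac14\E\min(r,r^*)$. Finally, $\min(r,r^*)$ is the distance from $x$ to the nearest of $2k$ independent draws.
\end{proof}

Assigning random labels to the cells of this partition produces hard tasks.

\begin{lemma}[hard tasks]\label{lem:hard}
Let $m=2k+1$, let $\cS'$ be any symmetric law, and write $\Psi=\Psi_{k,a}(\cS',\cF_f)$. For hard branches and $A\ge A_*$, we have $G_{\cS'}(f)\le8\Psi$. For arbitrary branches, $G_{\cS'}(f)\le8\pi\Psi+\pi^2A_*^2/(8A)$.
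\end{lemma}

\begin{proof}
Let $g$ be a random finite-valued function of $f(x)$, and take $\varrho$ and $c$ from Lemma~\ref{lem:part}, with $\mu$ the marginal of $\cS'$. By construction, $c(x)$ depends on $x$ only through $f(x)$. Let $\chi$ assign independent fair bits to all strings, and put $h=\chi\circ c\in\cF_f$.

Define the task $\cD_h$ by drawing $(x,x^+)\sim\cS'$, choosing one of the two views $\tilde x$ uniformly, and setting $y=h(\tilde x)$. Then $\err_{\cD_h}(h)=\frac12\PP(h(x)\ne h(x^+))$. By part (i),
\[
\E_h\,\err_{\cD_h}(h)\le\tfrac14(2\log(2k)+3)\,\E\varrho(x,x^+).
\]
Now fix a learner. The chosen views $\tilde x$ of the test example and $\tilde x_1,\dots,\tilde x_k$ of the labeled examples are independent with law $\mu$. Condition on $c$, on all views and on these choices. If $c(\tilde x)$ differs from every $c(\tilde x_j)$, the test label is a fair bit independent of the observed labels. By part (ii),
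\[
\E_h\,\err_{\cD_h}(\mathcal B)\ge\tfrac18\,\E\min_{j\le2k}\varrho(x,x_j).
\]
A supremum over tasks is at least an average over $h$, so
\begin{equation}\label{eq:metric}
\E\min_{j\le2k}\varrho(x,x_j)\le8\Psi+A_*\,\E\varrho(x,x^+).
\end{equation}

For hard branches, let $g$ be a uniformly random one of the $N$ classifiers. Then $\varrho=D_f$, and \eqref{eq:metric} gives the first claim.

In general, let $g(x)$ be the sign of the inner product of $f(x)$ with a standard Gaussian vector. Then $\pi\varrho(x,x')$ is the angle between $f(x)$ and $f(x')$ \cite{charikar}, so $2\varrho^2\le D_f\le\pi\varrho$. With $D^+=\E D_f(x,x^+)$, inequality \eqref{eq:metric} and Jensen's inequality give
\[
\E\min_{j\le2k}D_f(x,x_j)\le8\pi\Psi+\pi A_*\sqrt{D^+/2}\le8\pi\Psi+AD^++\frac{\pi^2A_*^2}{8A}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:conv} follows from Lemma~\ref{lem:zero} and Lemma~\ref{lem:hard} with $\cS'=\widehat{\cS}$.

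\subsection{Optimality of Contrastive Pretraining}

We now combine the two directions at the level of the population. For simplicity, let the branches range over a finite class $\cH$ of classifiers $\cX\to[d]$, such as networks with quantized weights. Let $\cH^{[N]}$ be the class of all binary functions of the outputs of $N$ members of $\cH$.

\begin{corollary}[Optimality for every distribution]\label{cor:opt}
Let $k\ge1$, $a>0$ and $\epsilon,\delta\in(0,1)$. Use the weighted loss with
\[
m=2k+1,\qquad A=a(4\log(2k)+6),\qquad\tau=\frac{\epsilon}{\log m},\qquad N=\Big\lceil\frac{\log m}{\epsilon^2}\Big\rceil .
\]
Put $M=N\log|\cH|+\log\frac3\delta$ and assume $\lfloor n/m\rfloor\ge(A+1)^2M/\epsilon^2$. Let $\hat f$ be any encoder whose empirical loss cannot be lowered by replacing one branch. Then, for every $\cS$ and every task $\cD$, with probability at least $1-\delta$,
\[
R(\hat f)\le(1+\epsilon)\Big[(3+4A)\min_{h\in\cH}\err_\cD(h)+16\,\Psi_{k,a}\big(\cS,\cH^{[N]}\big)+8\epsilon\Big].
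\]
\end{corollary}

\begin{proof}
Let $P$ be uniform on $\cH$. Let $Q$ be the point mass at $\hat f$, and let $T$ be the point mass at a minimizer $h^*$ of $\err_\cD$. All point masses on encoders have the same KL divergence, so $\xi(Q,T)\le0$. Apply Theorem~\ref{thm:cert} with confidence parameter $\delta/3$ and $\lambda=2\epsilon n'$. The prefactor is $1+\epsilon$, and $1/(\tau N)\le\epsilon$. The last term is $M/(\epsilon n')\le\epsilon$, because $n'\ge n/m$.

For fixed $f$, the middle expression in Lemma~\ref{lem:zero} is a U-statistic of order $m$ with mean $G_\cS(f)$ and kernel in $[-A,1]$. By Hoeffding's inequality for U-statistics \cite{hoeffding}, it exceeds its mean by $\epsilon$ with probability at most $\exp(-2\lfloor n/m\rfloor\epsilon^2/(A+1)^2)\le e^{-2M}$. A union bound over the $|\cH|^N$ encoders gives $\hG(\hat f)\le G_\cS(\hat f)+2\epsilon$, except with probability $\delta/3$.

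By the usual Hoeffding inequality, $\hE(T)\le\err_\cD(h^*)+\epsilon/(2A+2)$, except with probability $e^{-mM/2}\le\delta/3$. This costs at most $2\epsilon$ after multiplication by $3+4A$. Together,
\begin{equation}\label{eq:pop}
R(\hat f)\le(1+\epsilon)\big[(3+4A)\,\err_\cD(h^*)+2G_\cS(\hat f)+8\epsilon\big].
\end{equation}
Finally, $\cF_{\hat f}\subseteq\cH^{[N]}$ and $\Psi$ increases with the class, so Lemma~\ref{lem:hard} gives $G_\cS(\hat f)\le8\Psi_{k,a}(\cS,\cH^{[N]})$.
\end{proof}

\begin{remark}
No search over all $|\cH|^N$ encoders is needed. Replace one branch as long as this lowers $\tau\hL$ by more than $\epsilon/N$. Since $\tau\hL$ ranges over an interval of length $A+1$, the process stops after at most $(A+1)N/\epsilon$ replacements. At that point $\xi\le\epsilon$, and the corollary holds with $10\epsilon$ in place of $8\epsilon$.
\end{remark}

\section{Examples}\label{sec:examples}

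We first evaluate the bound in a cluster model. We then show that the logarithmic factor and the weight in Corollary~\ref{cor:opt} are both needed. Below, $\cF_{\rm all}$ is the class of all binary classifiers.

\paragraph{Clusters without overlap} Suppose that $\cX$ is partitioned into $r$ clusters, and let $x'$ be an independent view from the cluster of $x$. Assume, in the manner of \cite{hm,parulekar}, that
\[
\PP(h(x)\ne h(x'))\le A\,\PP(h(x)\ne h(x^+))\qquad\text{for all }h\in\cH .
\]
This condition concerns only $\cH$, so augmentations of different images may be disjoint. Since $t(1-t)^{m-1}\le1/m$ on $[0,1]$, the probability that no negative falls in the cluster of the anchor is at most $r/m$. Bounding the minimum distance by the distance to the first negative in that cluster gives $G_\cS(f)\le r/m$ for every encoder. The derivation of \eqref{eq:pop} is valid for all $m\ge2$ and $A>0$, so it yields
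\[
R(\hat f)\le(1+\epsilon)\Big[(3+4A)\min_{h\in\cH}\err_\cD(h)+\frac{2r}m+8\epsilon\Big].
\]
The clusters need not be balanced, realizable in $\cH$, or aligned with the labels.

\paragraph{The logarithmic factor} A \emph{copying rule} outputs the label of one labeled example, selected without looking at the labels. Our probe is a copying rule, and so is the one-nearest-neighbor classifier on any representation.

\begin{proposition}\label{prop:log}
For every $k\ge2$ there are $\cS$ and $\cH$ such that $\Psi_{k,a_0}(\cS,\cF_{\rm all})\le k^{-1/2}$ with $a_0=2056$, while every copying rule with at most $k^2$ labels has expected error at least $\frac14$ on some task with $\min_{h\in\cH}\err_\cD(h)\le1/(64\log k)$.
\end{proposition}

\begin{proof}
Let $s=\lceil16\log k\rceil\le18\log k$ and $\cX=\{\pm1\}^s$. An image is a uniformly random edge of the cube, and its two views are independent uniform endpoints. Let $\cH$ consist of the coordinates.

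For the first claim we use the low-degree algorithm \cite{lmn}, with labels $\pm1$. Estimate by a sample mean the correlation of $y$ with each monomial of degree at most $s/256$, and predict the sign of the resulting polynomial $\hat g$. There are at most $(256e)^{s/256}\le\sqrt k$ such monomials. Let $h$ be any classifier, with error $\eta$ and Fourier coefficients $\hat h_V$. Then
\[
\frac1{2s}\sum_{V\subseteq[s]}|V|\,\hat h_V^2=\PP(h(x)\ne h(x^+))\le2\eta ,
\]
so $h$ has Fourier weight at most $1024\eta$ above degree $s/256$. Its truncation therefore predicts $y$ with squared loss at most $2\cdot4\eta+2\cdot1024\eta=a_0\eta$, and the best polynomial of this degree does at least as well. Each estimated coefficient is unbiased and has variance at most $1/k$. Hence $\E(y-\hat g(x))^2\le a_0\eta+k^{-1/2}$, which also bounds the classification error.

For the second claim, let the label in task $i\in[s]$ be the $i$-th coordinate of a uniformly chosen view $\tilde x$ of the pair. The $i$-th coordinate has error $1/(4s)\le1/(64\log k)$ on this task. Couple the $s$ tasks by using the same views and choices. The rule then selects the same example in all of them. Its error, averaged over $i$, is at least the expected normalized Hamming distance from $\tilde x$ to the nearest of the labeled $\tilde x_j$. Given the $\tilde x_j$, each distance has mean $\frac12$ and is sub-Gaussian with variance proxy $1/(4s)$. The expected minimum is thus at least $\frac12-\sqrt{\log(k^2)/(2s)}\ge\frac14$.
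\end{proof}

\paragraph{The weight on alignment} Theorem~\ref{thm:cert} covers the unmodified SimCLR loss, but this loss can fail on easy problems. The mechanism is feature suppression \cite{cll,robinson}, and here it occurs at every temperature and batch size.

\begin{proposition}\label{prop:weight}
For all $\tau>0$ and $m\ge2$ there are $\cS$ and $\cH$ with $\Psi_{k,8}(\cS,\cF_{\rm all})\le2^{-k}$ for every $k$, and a balanced binary task solved exactly in $\cH$, with the following property. If $N$ is divisible by $3$ and $f$ minimizes the population SimCLR loss, then $f(x)$ is independent of the label.
\end{proposition}

\begin{proof}
Let $x$ be uniform on $[2]\times[d]^3$, and let $\cH=\{h_0,h_1,h_2,h_3\}$ consist of its four coordinates. Obtain $x^+$ by resampling a uniformly chosen one of the last three coordinates. The task is $y=h_0(x)$.

Let $x'$ be an independent view conditioned on $h_0(x')=h_0(x)$. For any task and any classifier $h$ of error $\eta$, resampling the three coordinates in turn gives $\PP(h(x)\ne h(x'))\le3\,\PP(h(x)\ne h(x^+))\le6\eta$. Copying the label of the first labeled view with the same value of $h_0$ therefore has error at most $8\eta+2^{-k}$.

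The population loss is a convex function of the proportions of the four classifiers among the branches. Consider the proportions $(0,\frac13,\frac13,\frac13)$. By \eqref{eq:grad}, the derivative in the direction of $h_i$ is
\[
\tau^{-1}\,\E\big[(1-p(u))\big(\gamma(u,u)-\gamma(u,u(h_i))\big)\big].
\]
For $i=1,2,3$ these derivatives are equal and average to zero, so they vanish. As $d\to\infty$, with probability tending to one, $u=(\frac13,1,\dots,1)$ and $\gamma(u,u)=\frac23$. Also $\E[\gamma(u,u(h_0))\mid u]=\frac12$, since $u$ is independent of the first coordinates. For large $d$ the derivative in the direction of $h_0$ is thus positive. By convexity, every encoder that contains $h_0$ has strictly larger loss.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

Minimizing a contrastive objective bounds the downstream risk relative to supervised learning, with a remainder that can be read off the unlabeled training batches. For the weighted loss, the same remainder gives a lower bound for every learner.

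\paragraph{Optimization} The statistic $\hG$ is easy to estimate, but the guarantee also needs a small swap gain. This can be verified by enumeration for a small finite class. For deep branches it is an assumption on the optimizer, namely that it could not profit from retraining one branch. We report no experiments, and the size of the certificate on real data remains to be measured.

\paragraph{Architecture and probe} The proof uses parallel branches so that a competitor can be inserted into the encoder with a small weight. It would be useful to know which single networks allow the same operation. Our probe is of nearest-neighbor type, and we make no claim about linear classifiers on $f$.

\paragraph{Scope of the converse} The certificate compares the probe with one branch, while the hard tasks are functions of $N$ branches. Theorem~\ref{thm:conv} is also quadratically weaker in the weight for real-valued branches than for hard ones. Proposition~\ref{prop:log} rules out removing the factor $\log k$ for copying rules. Whether another probe on the same encoder can remove it is open.

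\end{document}
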